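# When Is Always Lying Optimal? Exact Adversarial Strategies in Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract—** A malicious expert wants to maximize the loss of a weighted average forecaster. Truong and Kiyavash proved that, against one honest expert and under logarithmic loss, it is optimal to lie at every step. We characterize all losses with this property by an explicit inequality, and we find the optimal long-run loss when the inequality fails. For square loss, always lying is optimal for all initial weights and horizons exactly when the weight update factor is at least $3-2\sqrt2$. We also prove a converse: logarithmic loss is the only loss for which always lying is optimal against any number of independent honest experts of any common accuracy. For absolute loss, we prove that a threshold policy is exactly optimal for every horizon, with or without discounting, against any number of arbitrarily dependent honest experts.

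## I. INTRODUCTION

A recommendation system that pools many opinions must decide how far to trust each source. In learning with expert advice [1], [2], it keeps a weight for each expert, predicts with the weighted average, and reduces the weights of those who err. A malicious expert therefore faces a trade-off. A lie harms the system now, while a truthful report earns weight for later lies.

Truong and Kiyavash [3] studied this trade-off with one malicious and one honest expert. Their main theorem states that the greedy policy of always lying is optimal under logarithmic loss. They gave a sufficient condition for other losses. Their simulations suggested that the greedy policy is also optimal for square loss, and that a threshold policy is optimal for absolute loss.

In this paper, we determine how far their theorem extends and prove both suggestions.

- With one honest expert, we give a necessary and sufficient condition for the greedy policy to be optimal at all horizons (Theorem 2). We also find the optimal loss per round for every loss function (Theorem 1).
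- When the number of honest experts is unrestricted, the theorem of [3] holds for logarithmic loss and for no other loss (Theorem 3).
- For absolute loss, a threshold policy is optimal whatever the number and joint law of the honest experts (Theorem 4). With one honest expert, we find the limit of the thresholds and their exact rate of convergence (Theorem 5).

Section II reviews earlier work, and Section III sets up the model. Section IV studies the value function, which leads to the characterization in Section V. Section VI treats logarithmic, square and absolute loss, and Section VII concludes.

## II. RELATED WORK

Truong et al. [4] extended [3]. For absolute loss, they proved optimality of a threshold policy in a discounted problem with two experts, and they treated many i.i.d. honest experts by a mean field approach. Theorem 4 needs neither discounting nor independence, and it involves no approximation.

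Etesami et al. [5] showed that, for absolute loss, always lying is asymptotically optimal among policies fixed in advance. For adaptive policies they gave an efficient dynamic program. Bayraktar, Poor and Zhang [6] bounded the long-run absolute loss per round under adaptive policies. For equal initial weights, honest accuracy $\mu$ and update factor $\beta$, their lower and upper bounds are
$$1-\mu+\mu(1-\mu)\frac{1-\beta}{2(1+\beta)}\qquad\text{and}\qquad 1-\mu^2 .$$
The lower bound comes from a policy that alternates between two weights. We close this gap by showing that their policy takes optimal actions in all but a bounded number of final rounds.

Several of our tools have earlier sources. The lower bound in Theorem 1 uses the policy of [6] on the best pair of weights. Gravin, Peres and Sivan [7] decomposed a two-expert trajectory into loops and a monotone part, for an adversary who controls both experts. Lemma 1 adapts that decomposition. The telescoping of logarithmic loss is classical [8], and Lemma 2 is an interchange argument of the kind used in scheduling. Replacing a large honest population by its mean, as we do in proving Theorem 3, is in the spirit of [4].

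## III. PROBLEM FORMULATION

Expert 1 is malicious, and experts $2,\dots,K+1$ are honest. Fix an update factor $\beta\in(0,1)$ and outcomes $y_t\in\{0,1\}$. The system runs Algorithm 1.

> **Algorithm 1** Weighted average prediction
>
> **Initialize:** weights $w_0^i>0$. Write $W_t=\sum_i w_t^i$.
>
> **For** $t=1,\dots,N$:
> 1. Receive the reports $x_t^i\in\{0,1\}$.
> 2. Predict $\hat y_t=\sum_i w_{t-1}^ix_t^i/W_{t-1}$.
> 3. Incur the loss $Q(u_t)$, where $u_t=|\hat y_t-y_t|$.
> 4. Set $w_t^i=w_{t-1}^i\,\beta^{|x_t^i-y_t|}$.

A *loss* is a continuous nondecreasing function $Q$ on $[0,1]$ with $Q(0)=0$ and $Q(1)=1$. The normalization is harmless, since increasing affine changes of $Q$ preserve optimal policies. Absolute loss is $Q(u)=u$, square loss is $Q(u)=u^2$, and logarithmic loss is
$$\ell(u)=\log_\beta\bigl(1-(1-\beta)u\bigr).$$
The last is the normalized loss of [3]. There the reports lie in $\{\epsilon,1-\epsilon\}$, so $\beta=\epsilon/(1-\epsilon)$ and the loss is $-\ln(1-\epsilon)-\ln(1-(1-\beta)u)$, where $u$ is the relative weight of the experts who err. In Algorithm 1 that relative weight is $u_t$, so
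$$\ell(u_t)=\log_\beta (W_t/W_{t-1}).\tag{1}$$

The errors of the honest experts form a random process that expert 1 cannot influence. Expert 1 knows its law, its past, and $y_t$. In each round he lies ($L$) or tells the truth ($T$), aiming to maximize $\mathbb E\sum_{t=1}^N\delta^{t-1}Q(u_t)$. The discount factor is $\delta=1$ except in Lemma 2 and Theorem 4, which allow any $\delta\in(0,1]$.

In the *independent model*, each honest expert is correct with probability $\mu\in(0,1)$, independently across experts and rounds. We write $\nu=1-\mu$. The model of [3] is the case $K=1$.

Let $h_t$ be the fraction of the honest weight that errs in round $t$. The total honest weight is then multiplied by $r_t=1-(1-\beta)h_t\in[\beta,1]$. Neither $h_t$ nor $r_t$ depends on the actions of expert 1. If his relative weight before round $t$ is $p\in(0,1)$, and $q=1-p$, then his next relative weight is
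$$p^L=\frac{\beta p}{\beta p+r_tq}\qquad\text{or}\qquad p^T=\frac{p}{p+r_tq}.\tag{2}$$
Put $q^L=1-p^L$ and $q^T=1-p^T$. Let $\mathbb E_t$ denote expectation given the honest errors before round $t$. The dynamic program is $J_{N+1}=0$ and $J_t=\max\{J_t^L,J_t^T\}$, where
$$
\begin{aligned}
J_t^L(p)&=\mathbb E_t\bigl[Q(p+qh_t)+\delta J_{t+1}(p^L)\bigr],\\
J_t^T(p)&=\mathbb E_t\bigl[Q(qh_t)+\delta J_{t+1}(p^T)\bigr].
\end{aligned}\tag{3}
$$
These functions are continuous in $p$. They also depend on the past honest errors, which we suppress. The value from initial relative weight $\rho$ is $V_N(\rho)=J_1(\rho)$.

When $K=1$, the relative weight of expert 1 always has the form
$$p_m=\frac{\rho}{\rho+(1-\rho)\beta^m},\qquad m\in\mathbb Z .$$
The index $m$ starts at $0$. It moves down by one when only expert 1 errs, moves up by one when only expert 2 errs, and otherwise stays fixed.

## IV. EFFECTS OF CYCLES AND HORIZON ON THE VALUE FUNCTION

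We begin with $K=1$. Define
$$g_m=Q(p_{m+1})+Q(1-p_m)-1,\qquad G=\sup_{m\in\mathbb Z}g_m,\qquad S_d=\sum_{j=0}^{d-1}Q(p_{-j}).$$
The number $g_m$ is the system's loss on the cycle $m\to m+1\to m$, minus that of the honest expert. By continuity, $g_m\to0$ as $m\to\pm\infty$. Hence $0\le G\le1$, and the supremum is attained if it is positive. Also $S_d=o(d)$, and $S_d$ is bounded if $Q$ is Hölder continuous.

**Lemma 1.** *Let $K=1$. Let $X$ count the honest errors in $N$ rounds, and let $U$ and $D$ count the upward and downward moves. Every sequence of actions satisfies*
$$\sum_{t=1}^NQ(u_t)\le X+G\min\{U,D\}+S_{N-X}.\tag{4}$$
*Always lying gives total loss exactly $X+S_{N-X}$. In the independent model, every policy satisfies*
$$\mathbb E[\mu U+\nu D]=\mu\nu N.\tag{5}$$

*Proof.* Subtract the indicator of an honest error from the loss in each round. The result is $0$ if the index stays fixed. It is $Q(p_{m+1})$ for a move $m+1\to m$, and $Q(1-p_m)-1\in[-1,0]$ for a move $m\to m+1$.

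On each edge $\{m,m+1\}$, pair upward with downward crossings as far as possible. Each pair contributes $g_m$. One unpaired crossing remains on each edge between $0$ and the final index $U-D$, and none remains elsewhere. So there are $\min\{U,D\}$ pairs.

If $U\ge D$, the unpaired crossings contribute at most $0$. Otherwise they contribute $S_{D-U}$, which is at most $S_{N-X}$ because $D\le N-X$. This proves (4). Always lying has $U=0$ and $D=N-X$, which gives its loss.

Finally, a truthful report causes an upward move with conditional probability $\nu$, and a lie causes a downward move with conditional probability $\mu$. In both cases, the expected increment of $\mu U+\nu D$ is $\mu\nu$. □

**Theorem 1.** *In the independent model with $K=1$, there is a constant $C$, independent of $N$, such that*
$$(\nu+\mu\nu G)N-C\;\le\; V_N(\rho)\;\le\;(\nu+\mu\nu G)N+S_N .$$
*In particular, $V_N(\rho)/N\to\nu+\mu\nu G$ for every loss. For Hölder continuous losses, $V_N(\rho)=(\nu+\mu\nu G)N+O(1)$.*

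*Proof.* The upper bound follows from (4) and (5), since $\min\{U,D\}\le\mu U+\nu D$ and $\mathbb EX=\nu N$.

If $G=0$, always lying gives the lower bound with $C=0$. Otherwise, choose $j$ with $g_j=G$, and tell the truth exactly when $m\le j$. The index moves monotonically toward $\{j,j+1\}$ and, once there, never leaves. Thus every paired crossing lies on that edge, and $|U-D|\le|j|+1$. The total loss is at least
$$X+G\min\{U,D\}-|U-D|\;\ge\; X+G(\mu U+\nu D)-2|U-D| .$$
By (5), the lower bound holds with $C=2(|j|+1)$. □

We now allow any $K$ and any law of the honest errors. Let $A_t=J_t^L-J_t^T$ be the advantage of lying. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

**Lemma 2.** *For every loss and every $t<N$,*
$$A_t(p)=\mathbb E_t\bigl[s_t(p)+\delta A_{t+1}^+(p^L)-\delta A_{t+1}^-(p^T)\bigr],\tag{6}$$
*where*
$$s_t(p)=Q(p+qh_t)-Q(qh_t)+\delta Q(q^Lh_{t+1})-\delta Q(p^T+q^Th_{t+1}).$$
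*Moreover, for fixed $t$, $p$ and past honest errors, $A_t(p)$ is nonincreasing in the horizon $N\ge t$.*

*Proof.* In (3), substitute
$$J_{t+1}(p^L)=J_{t+1}^T(p^L)+A_{t+1}^+(p^L),\qquad J_{t+1}(p^T)=J_{t+1}^L(p^T)+A_{t+1}^-(p^T),$$
and expand $J^T_{t+1}$ and $J^L_{t+1}$ by (3). For every realization of the honest errors, the action pairs $(L,T)$ and $(T,L)$ lead to the same weights. The terms containing $J_{t+2}$ therefore cancel, which gives (6).

Now increase the horizon from $N$ to $N+1$. Lying is optimal in the last round, so the new $J_{N+1}(p)$ equals $\mathbb E_{N+1}Q(p+qh_{N+1})$. This is nondecreasing in $p$. Since $p^L\le p^T$, the change in $A_N(p)$ is
$$\delta\,\mathbb E_N\bigl[J_{N+1}(p^L)-J_{N+1}(p^T)\bigr]\le0 .$$
The right side of (6) is order preserving in $A_{t+1}$, so the inequality passes to all earlier rounds. □

## V. OPTIMALITY OF THE GREEDY POLICY

**Definition 1.** *The greedy policy lies in every round. It is pathwise optimal if, for every sequence of honest errors, no sequence of actions produces a larger total loss.*

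A pathwise optimal policy is optimal under every law of the honest errors. It remains optimal even if expert 1 is shown all of those errors in advance.

**Theorem 2.** *Let $K=1$, and fix $Q$, $\beta$, $\rho$ and $\mu$. The following are equivalent.*

1. *$Q(p_{m+1})+Q(1-p_m)\le1$ for all $m\in\mathbb Z$.*
2. *The greedy policy is pathwise optimal for every horizon.*
3. *In the independent model, the greedy policy is optimal for infinitely many horizons.*

*If these conditions fail, then $G>0$, and the expected loss under the greedy policy falls short of $V_N(\rho)$ by $\mu\nu GN+o(N)$.*

*Proof.* Condition 1 says that $G=0$. In that case the greedy policy attains the bound (4) on every path, which gives condition 2. Condition 2 implies condition 3.

If condition 1 fails, then $G>0$. By Lemma 1, the greedy policy gives expected loss $\nu N+\mathbb ES_{N-X}=\nu N+o(N)$. Theorem 1 gives the stated shortfall, so condition 3 fails. □

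To compare with [3], note that the expected current costs are $c_L(p)=\nu+\mu Q(p)$ and $c_T(p)=\nu Q(1-p)$. The sufficient condition [3, (33)] is
$$\nu\bigl[c_L(p_{m+1})-c_L(p_m)\bigr]\le\mu\bigl[c_T(p_{m-1})-c_T(p_m)\bigr]\quad\text{for all }m.$$
This is the inequality $g_m\le g_{m-1}$. Since $g_m$ tends to zero in both directions, it holds exactly when every $g_m$ is zero. The condition of [3] is thus the equality case of condition 1.

## VI. OPTIMAL POLICIES FOR THREE LOSSES

### A. Logarithmic loss

A cycle $m\to m+1\to m$ multiplies both weights by $\beta$. By (1),
$$\ell(p_{m+1})+\ell(1-p_m)=1,\tag{7}$$
so Theorem 2 contains the main theorem of [3]. Many other losses satisfy condition 1. We now show that none of them keeps the greedy policy optimal for all populations of honest experts.

**Theorem 3.** *Fix $\beta$, and consider the independent model with all initial weights equal to $1$. The greedy policy is optimal for every $K\ge1$, every $\mu\in(0,1)$ and every horizon if and only if $Q=\ell$.*

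Let $F=Q\circ\ell^{-1}$. This function is continuous on $[0,1]$, with $F(0)=0$ and $F(1)=1$. The main step shows that, against a large population, expert 1 can exploit any local convexity of $F$.

**Lemma 3.** *In the setting of Theorem 3, fix $\mu$ and put $\zeta=\ell(\nu)$. Suppose that, for some $\sigma\in\mathbb R$ and $\kappa>0$,*
$$F(z)\ge F(\zeta)+\sigma(z-\zeta)+\kappa(z-\zeta)^2\tag{8}$$
*on a neighborhood $I$ of $\zeta$. Then the greedy policy is not optimal for some $K$ and $N$.*

*Proof.* Put $r=\mu+\nu\beta=\beta^\zeta$ and $\bar r=\mu+\nu\beta^2$. Then $\beta<r<1$ and $r^2\le\bar r<r$. We can therefore choose $\gamma>0$ such that
$$\chi:=r\,(\bar r/r^2)^{1+\gamma}<1 .$$
Take $K=\lceil r^{-n}\rceil$ and $N=\lfloor(1+\gamma)n\rfloor$, and let $n\to\infty$.

*Concentration.* Write the total honest weight after round $t$ as $Kr^t(1+e_t)$. It is a sum of $K$ independent variables with mean $r^t$ and second moment $\bar r^{\,t}$. Hence, for $t\le N$,
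$$\mathbb Ee_t^2\le(\bar r/r^2)^t/K\le\chi^n .$$
Since $e_0=0$, it follows that $\mathbb E\max_{t\le N}e_t^2\le N\chi^n\to0$.

For a deterministic sequence of actions, put $\omega_t=w_t^1/(Kr^t)$. Then $\omega_0=1/K$. A truthful report multiplies $\omega$ by $1/r>1$, and a lie multiplies it by $\beta/r<1$. Define
$$z_t=\zeta+\log_\beta\frac{1+\omega_t}{1+\omega_{t-1}}\in[0,1].$$
Since $W_t=Kr^t(1+\omega_t+e_t)$, equation (1) gives $\max_{t\le N}|\ell(u_t)-z_t|\to0$ in probability. The function $F$ is bounded and uniformly continuous, so
$$\mathbb E\sum_{t=1}^NQ(u_t)=\sum_{t=1}^NF(z_t)+o(N).\tag{9}$$

*The greedy policy.* Here $\omega_t\le1/K\to0$ for all $t$. By (9), its expected loss is $NF(\zeta)+o(N)$.

*A better policy.* Fix $\varepsilon\in(0,1/2)$, and tell the truth in round $t$ exactly when $\omega_{t-1}\le\varepsilon$. This is a deterministic sequence of actions. For large $n$, we have $\omega_t\le\varepsilon/r$ for all $t$. So if $\varepsilon$ is small enough, every $z_t$ lies in $I$. Also, the sum $\sum_t(z_t-\zeta)$ telescopes and is bounded.

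Since $\omega_0r^{-n}\ge1/2$, the sequence $\omega_t$ exceeds $\varepsilon$ by time $n$. After that it stays above $\beta\varepsilon$. Thus, for $t>n$,
$$|\omega_t-\omega_{t-1}|\ge\beta\varepsilon\min\{1/r-1,\;1-\beta/r\}.$$
Consequently $|z_t-\zeta|\ge c$ for $t>n$, with $c>0$ independent of $n$. Summing (8) gives
$$\sum_{t=1}^NF(z_t)\ge NF(\zeta)-O(1)+\kappa c^2(N-n).$$
Since $(N-n)/N\to\gamma/(1+\gamma)>0$, equation (9) shows that this policy beats the greedy policy for large $n$. □

*Proof of Theorem 3.* If $Q=\ell$, then by (1) the total loss is $\log_\beta(W_N/W_0)$. Always lying minimizes $W_N$ on every path, so it is optimal.

Conversely, suppose that the greedy policy is always optimal. We claim that $F$ is concave. If it is not, there are an interval $[x,y]\subseteq[0,1]$ and an affine function $\Lambda$ such that $F-\Lambda$ vanishes at $x$ and $y$ and is negative somewhere between them. For small $\kappa>0$, the function $F(z)-\Lambda(z)-\kappa z^2$ attains its minimum over $[x,y]$ at an interior point $\zeta$. Then (8) holds at $\zeta$. Lemma 3, with $\nu=\ell^{-1}(\zeta)$, gives a contradiction.

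Thus $F(z)-z$ is concave. It vanishes at $0$ and $1$, so it is nonnegative. Now apply Theorem 2 with $K=1$ and $\rho=1/2$. By (7), it gives $F(z)+F(1-z)\le1$ at $z=\ell(p_1)\in(0,1)$. Hence $F(z)=z$ at this point. A nonnegative concave function that vanishes at an interior point is identically zero. Therefore $Q=\ell$. □

### B. Square loss

For power losses, the condition of Theorem 2 can be solved explicitly.

**Corollary 1.** *Let $Q(u)=u^\alpha$ with $\alpha>0$. In the independent model with $K=1$, the greedy policy is optimal for all initial weights and horizons if and only if*
$$\beta\ge(2^{1/\alpha}-1)^2.\tag{10}$$
*In that case it is pathwise optimal.*

*Proof.* As $\rho$ and $m$ vary, the pair $(x,y)=(p_{m+1},1-p_m)$ ranges over the curve $(1/x-1)(1/y-1)=\beta$ in $(0,1)^2$. By Theorem 2, we must decide when $x^\alpha+y^\alpha\le1$ on this curve. The point $x=y=1/(1+\sqrt\beta)$ shows that (10) is necessary.

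Assume (10). Since $\beta<1$, we have $\gamma:=1/\alpha<1$. Let $\phi(v)=\ln((1+e^v)^\gamma-1)$. With $\xi=1/(1+e^v)$,
$$\phi'(v)=\gamma\,\frac{1-\xi}{1-\xi^\gamma}.$$
The chord slope $(1-\xi^\gamma)/(1-\xi)$ of the concave function $\xi^\gamma$ decreases in $\xi$, so it increases in $v$. Hence $\phi$ is concave.

Suppose that $x^\alpha+y^\alpha>1$ at a point of the curve. Choose $v$ with $x^\alpha>1/(1+e^v)$ and $y^\alpha>1/(1+e^{-v})$. Then
$$\beta=(1/x-1)(1/y-1)<e^{\phi(v)+\phi(-v)}\le e^{2\phi(0)}=(2^\gamma-1)^2,$$
which contradicts (10). □

For square loss, (10) reads $\beta\ge3-2\sqrt2\approx0.172$. The simulations in [3] use $\beta=1/e$, so Corollary 1 proves what they suggested.

This conclusion depends on the number of honest experts. For square loss, $F''(z)$ has the sign of $2\beta^z-1$, which is positive at $\zeta=\ell(\nu)$ whenever $\mu\ge1/2$. By Lemma 3, for every $\beta$ and every $\mu\in[1/2,1)$, the greedy policy fails to be optimal for some $K$ and $N$.

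### C. Absolute loss

Here $g_m=p_{m+1}-p_m>0$, so the greedy policy is suboptimal for long horizons already when $K=1$. The next theorem identifies the form of an optimal policy.

**Theorem 4.** *Let $Q(u)=u$. Allow any number of honest experts, any joint law of their errors across experts and rounds, any initial weights, any horizon $N$, and any $\delta\in(0,1]$. There are thresholds $\theta_t\in[0,1]$, each a function of the honest errors before round $t$, such that the following policy is optimal:*

*In round $t$, tell the truth if the relative weight of expert 1 is below $\theta_t$, and lie otherwise.*

*Each $\theta_t$ is nondecreasing in the horizon $N$.*

*Proof.* We show by backward induction that
$$B_t(p)=\frac{A_t(p)}{p(1-p)}$$
is nondecreasing on $(0,1)$ for every history of honest errors.

*Base case.* We have $A_N(p)=p$, so $B_N(p)=1/q$, which is increasing in $p$.

*Induction step.* Put $a=\beta p+r_tq$ and $b=p+r_tq$. Both are positive. Since $\beta\le r_t\le1$, $a$ is nonincreasing in $p$ and $b$ is nondecreasing in $p$. From (2),
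$$p-p^L=\frac{(r_t-\beta)pq}{a},\qquad p^T-p=\frac{(1-r_t)pq}{b},$$
$$p^Lq^L=\frac{\beta r_t\,pq}{a^2},\qquad p^Tq^T=\frac{r_t\,pq}{b^2}.$$
For absolute loss,
$$s_t(p)=(1-\delta)p+\delta h_{t+1}(p-p^L)-\delta(1-h_{t+1})(p^T-p).\tag{11}$$
Dividing (6) by $pq$ therefore gives
$$
\begin{aligned}
B_t(p)=\frac{1-\delta}{q}+\delta\,\mathbb E_t\Bigl[&\frac{h_{t+1}(r_t-\beta)}{a}+\frac{\beta r_t}{a^2}B_{t+1}^+(p^L)\\
&-\frac{(1-h_{t+1})(1-r_t)}{b}-\frac{r_t}{b^2}B_{t+1}^-(p^T)\Bigr].
\end{aligned}
$$

Fix a realization of the honest errors. Both $p^L$ and $p^T$ increase with $p$. By the induction hypothesis, $B^+_{t+1}(p^L)$ is nonnegative and nondecreasing, while $B^-_{t+1}(p^T)$ is nonnegative and nonincreasing. So the two added terms in the bracket are nondecreasing in $p$, and the two subtracted terms are nonincreasing. The law of the honest errors does not depend on $p$. Hence $B_t$ is nondecreasing.

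Set $\theta_t=\sup\{p:A_t(p)<0\}$, with $\sup\emptyset=0$. By monotonicity and continuity of $B_t$, we have $A_t(p)<0$ exactly when $p<\theta_t$. So the stated policy attains the maximum in the dynamic program. The dependence on $N$ follows from Lemma 2. □

In the model of [3], the threshold depends only on the number $n$ of remaining rounds, counting the current one. Denote it by $\tau_n$.

**Theorem 5.** *Let $Q(u)=u$ in the independent model with $K=1$. The thresholds $\tau_n$ are nondecreasing and less than $1/2$, and there is $c>0$ such that*
$$\tfrac12-\tau_n\sim c\,(1-\mu)^n\qquad(n\to\infty).$$
*Moreover, there is a constant $C$ such that, for all sufficiently large $N$, the value is exactly*
$$V_N(1/2)=\Bigl(1-\mu+\mu(1-\mu)\frac{1-\beta}{2(1+\beta)}\Bigr)N+C.\tag{12}$$

*Proof.* Let $\Delta_n$ be the advantage of lying with $n$ rounds left. Put $p_-=\beta p/(\beta p+q)$ and $p_+=p/(p+\beta q)$. Then $\Delta_1(p)=p$, and (6) and (11) give
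$$\Delta_{n+1}(p)=s(p)+\nu\Delta_n^+(p)+\mu\Delta_n^+(p_-)-\mu\Delta_n^-(p)-\nu\Delta_n^-(p_+),\tag{13}$$
where
$$s(p)=\mu\nu(2p-p_+-p_-)=\frac{\mu\nu(1-\beta)^2pq\,(2p-1)}{\beta+(1-\beta)^2pq}.$$

*The limit.* Since $s\ge0$ on $[1/2,1)$, induction in (13) gives $\Delta_n>0$ there. By continuity, $\tau_n<1/2$. Theorem 4 shows that $\tau_n$ is nondecreasing.

Fix $p<1/2$, and suppose that $\Delta_n(p)\ge0$ for all $n$. We have $p_-(1-p_-)\le p(1-p)$, so the monotonicity proved in Theorem 4 gives $\Delta_n^+(p_-)\le\Delta_n(p)$. Then (13) yields $\Delta_{n+1}(p)\le\Delta_n(p)+s(p)$ for all $n$. This is impossible because $s(p)<0$. Hence $\tau_n\to1/2$.

*The rate.* Let $p^\circ=\beta/(1+\beta)$, the state just below $1/2$. Choose $n_0$ such that $\tau_n>p^\circ$ for all $n>n_0$. Take $n>n_0$ and $p=\tau_n$, so that $\Delta_n(p)=0$.

For $j\le n$, both $\Delta_j(p)$ and $\Delta_j(p_+)$ are nonnegative. For $j>n_0$, we have $\Delta_j^+(p_-)=0$, because $p_-<p^\circ<\tau_j$. Iterating (13) gives
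$$0=\frac{1-\nu^{n-1}}{\mu}\,s(p)+\nu^{n-1}\Bigl[p+\mu\sum_{j=1}^{n_0}\nu^{-j}\Delta_j^+(p_-)\Bigr].$$
As $n\to\infty$, the bracket converges to a finite number that is at least $1/2$. So $-s(\tau_n)/\nu^n$ has a finite positive limit. Since $s(1/2)=0$ and $s'(1/2)>0$, the claimed rate follows.

*The value.* With more than $n_0$ rounds left, it is optimal to lie at $1/2$ and to tell the truth at $p^\circ$. From either state, the next state is $1/2$ with probability $\nu$ and $p^\circ$ with probability $\mu$.

Put $\bar V_n=\nu V_n(1/2)+\mu V_n(p^\circ)$. For $n>n_0$,
$$\bar V_n-\bar V_{n-1}=\nu\Bigl(\nu+\frac\mu2\Bigr)+\mu\nu(1-p^\circ)=\nu+\mu\nu\frac{1-\beta}{2(1+\beta)}.$$
Since $V_N(1/2)=\nu+\mu/2+\bar V_{N-1}$, equation (12) follows. □

## VII. CONCLUSIONS AND REMARKS

With one honest expert, always lying is optimal at all horizons exactly when no cycle of gaining and spending weight is profitable. The most profitable cycle determines the long-run loss. Large honest populations impose a further concavity requirement, and only logarithmic loss meets both requirements. For absolute loss, a threshold policy is optimal against any population of honest experts.

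Two questions remain open here. We have not characterized the losses for which the greedy policy is optimal at a fixed $K\ge2$. Also, for $K\ge2$, Theorem 4 gives the form of an optimal policy but not a formula for its thresholds.
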